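# Sampling the CVaR Gradient with Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

The likelihood-ratio estimator of the gradient of the Conditional Value at Risk (CVaR) uses only an $\alpha$ fraction of its samples. To recover this loss in a Markov decision process (MDP), Tamar, Glassner, and Mannor proposed importance sampling from an MDP with modified transition probabilities. We determine how far this idea can be improved. There are MDPs in which no such modification reduces the variance by more than a fraction $O(\alpha)$. A very small internal memory, however, suffices in every MDP, without any mixing assumption, to reduce the overhead from $1/\alpha$ to $O(\sqrt{\log(1/\alpha)})$. The number of bits is doubly logarithmic in $1/\alpha$ and in the relative range of the return, and does not otherwise depend on the horizon or the state space. The dependence on $\alpha$ is optimal in both respects. A polylogarithmic overhead requires $\Omega(\log\log(1/\alpha))$ bits, and an overhead $o(\sqrt{\log(1/\alpha)})$ requires $\Omega(\log T)$ bits at horizon $T$.

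## 1 Introduction

Consider a policy with parameter $\theta$, a random return $R$, and the $\alpha$-quantile $\nu$ of that return. The CVaR (Rockafellar and Uryasev 2000) is the mean $\Phi(\theta)$ of $R$ on the tail event $A=\{R\le\nu\}$. Tamar, Glassner, and Mannor (2015), henceforth TGM, showed that

$$\nabla\Phi(\theta)=\mathbb E\,[\,S\,(R-\nu)\mid A\,],\tag{1}$$

where $S$ is the gradient of the log-likelihood of the trajectory. Only trajectories in $A$ contribute to (1), so crude simulation has an overhead of $1/\alpha$.

TGM address this overhead by importance sampling (IS). They simulate an MDP whose transition probabilities are multiplied by $\exp(-\omega\tilde V(s'))$ and renormalized, where $\tilde V$ is an approximate value function. They present this as a heuristic, and it works well on Tetris. They also point out the underlying difficulty: the sampler acts one state at a time, while membership in $A$ depends on the whole trajectory.

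In this work we measure that difficulty. We give the sampler a finite memory, and ask what overhead it can guarantee. Let $L=\log(1/\alpha)$ and let $T$ be the horizon. The table summarizes our results as $\alpha\to0$. It refers to MDPs with $L^4\le T\le1/\alpha$ whose relative return range, defined in Section 2, is at most $\exp(L^2)$.

| Memory of the sampler | Worst-case overhead | Result |
|---|---|---|
| none | $(1-o(1))/\alpha$ | Theorem 8 |
| a fixed number $m$ of states | at least $\alpha^{-\Omega(1/m^2)}$ | Theorem 9 |
| between $C\log L$ and $c\log T$ bits | $\Theta(\sqrt L)$ | Theorems 6 and 10 |
| $2\log_2T$ bits | $O(1)$ | Proposition 1 |

The first row covers the sampler of TGM, for every choice of $\tilde V$ and $\omega$. The last row follows from a known rounding technique. Our main result is the third row. Its upper bound rests on a general fact about Markov chains: the Chernoff bound for a bounded additive functional becomes tight on average, up to a factor $O(\sqrt L)$ and a small shift of the threshold, after conditioning on the final state of a small automaton.

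**Related Work.** IS for CVaR policy gradients was also studied by Prashanth (2014) and Greenberg et al. (2022). Bourigault et al. (2026) reduce the variance of CVaR evaluation in a different model, where transition kernels are queried separately.

The closest upper bounds come from rare-event simulation. Exponential tilting is asymptotically efficient for uniformly recurrent chains (Bucklew, Ney, and Sadowsky 1990), and Dupuis and Wang (2005) treat more general events by letting the tilt depend on the running sum. Chan and Lai (2007) obtain relative second moment $O(\sqrt T)$ for large deviations of $T$-step walks by mixing tilts. This is the order $\sqrt L$ in their regime. For light-tailed i.i.d. sums, tracking the running sum gives bounded relative error (Blanchet, Leder, and Glynn 2009). These results fix a regular model and let the event become rare. Our bound is non-asymptotic, and its constant is the same for all chains, including reducible and time-dependent ones.

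On the negative side, Glasserman and Wang (1997) show that the tilt suggested by large deviations can fail. Bassamboo, Juneja, and Zeevi (2007) show that no state-independent sampler is asymptotically optimal for certain heavy-tailed walks. Our lower bounds apply to samplers that depend on the state, the time, and a hidden memory. Theorem 10 is a sampling analogue of the memory lower bound for the coin problem of Braverman, Garg, and Woodruff (2020), whose proof is also information-theoretic. Our construction borrows the merging of hypotheses by moment matching from Gaussian-mixture filtering (Blom and Bar-Shalom 1988), and the defensive mixture from Hesterberg (1995).

## 2 Samplers with Memory

In this section we define the samplers and their cost, and record a simple benchmark. Throughout, $0<\alpha\le1/2$, and $c,C$ denote positive absolute constants that may change from line to line.

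We fix an MDP with finite state and action spaces and horizon $T$, and a Markov policy. A policy with finite memory is covered by including that memory in the state. Step $t$ draws an action, a reward, and a next state, $\xi_t=(a_t,\rho_t,s_t)$, from a kernel $f_t(\cdot\mid s_{t-1})$. The states $s_0$ and $s_T=s^*$ are fixed. We write $P$ for the law of the trajectory, $Z_t=\rho_1+\dots+\rho_t$, and $R=Z_T$. Expectations are under $P$ unless indicated.

**Assumption 1.** *The return $R$ has a continuous distribution, and $|R|\le b$. The score $S$ is bounded.*

A *sampler with $m$ memory states* draws $M_0\in\{1,\dots,m\}$ from any distribution. It then draws $(\xi_t,M_t)$ from a kernel $g_t(\cdot\mid s_{t-1},M_{t-1})$ whose $\xi_t$-marginal is absolutely continuous with respect to $f_t(\cdot\mid s_{t-1})$. It may therefore modify actions, rewards, and transitions. We call it *Markov* if $m=1$. We write $Q$ for the law of its trajectory, and $dP/dQ\in(0,\infty]$ for the reciprocal of $dQ/dP$.

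By (1), $\nabla\Phi=\mathbb E[Y]$ with $Y=\alpha^{-1}S(R-\nu)\mathbf 1_A$. We assume that $Y$ is not almost surely zero. The IS estimator averages $Y\,dP/dQ$ over samples from $Q$. We define

$$\mathcal V(Q)=\mathbb E\Big[\|Y\|^2\,\frac{dP}{dQ}\Big],\qquad \operatorname{cost}(Q)=\frac{\mathcal V(Q)}{\alpha\,\mathcal V(P)},$$

with $0\cdot\infty=0$. The second moment $\mathcal V(Q)$ is the population objective that TGM minimize when choosing a sampler. As in that objective, $\nu$ is the exact quantile.

The cost is the overhead of the introduction. It equals $1/\alpha$ for crude simulation and $1$ for exact sampling from $P(\cdot\mid A)$. Since $\|\nabla\Phi\|^2\le\alpha\mathcal V(P)$, the variance of one sample lies between $\operatorname{cost}(Q)-1$ and $\operatorname{cost}(Q)$ in units of $\alpha\mathcal V(P)$.

Finally, we define the typical shortfall $\Delta$ by

$$\Delta^2=\frac{\mathbb E[\|S\|^2(\nu-R)^2\mathbf 1_A]}{\mathbb E[\|S\|^2\mathbf 1_A]},$$

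and call $b/\Delta$ the *relative return range*.

Our benchmark uses the rounding of monotone branching programs from approximate counting (Gopalan et al. 2011).

**Proposition 1.** *Let Assumption 1 hold. Some sampler with $O(TL)$ memory states has cost at most $2e$.*

*Proof.* The function $h_t(s,z)=\alpha+P(z+R-Z_t<\nu\mid s_t=s)$ is nonincreasing and right-continuous in $z$. Start from $\tilde z_0=0$. At step $t$, round $h_t(s_t,\tilde z_{t-1}+\rho_t)$ up to a level $\alpha(1+1/T)^j$. Let $\tilde z_t\ge-\infty$ be the least $z$ at which $h_t(s_t,z)$ is at most this level.

There are $O(TL)$ levels, and $\tilde z_t\le Z_t$. The mean of $h_t(s_t,\tilde z_t)$ starts at $2\alpha$ and grows by a factor of at most $1+1/T$ per step. Hence $\{\tilde z_T<\nu\}$ contains $A$ almost surely and has probability at most $2e\alpha$. Conditioning the Markov chain $(s_t,\tilde z_t)$ on this terminal event gives the sampler. ∎

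The factor $T$ appears because rounding errors accumulate. In the next section we avoid it.

## 3 A Sampler for Arbitrary MDPs

We assign a label to each partial trajectory, and summarize the trajectories that share a state and a label by the mean and variance of their accumulated reward. Groups with nearly equal summaries are merged. The merging errors do accumulate, but they form a martingale with small increments in reversed time. Each group is therefore either narrow enough to be treated as a point, or close enough to Gaussian for an exponential tilt to be efficient.

### 3.1 A Labeling Algorithm

Fix a resolution $\eta\in(0,b]$, and let $\ell=\log(2b/(\alpha\eta))$. Set

$$B=\lceil C_0\sqrt\ell\,\rceil,\qquad \epsilon=\frac1{4B^4},\qquad \sigma_k=\frac{2^k\eta}{2B},\qquad K=\min\{k:\sigma_k\ge b\},$$

where $C_0$ is a sufficiently large absolute constant. Then $1\le K\le C\ell$, and

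$$B\ge2\sqrt{2L},\qquad Ke^{-B^2/4}\le\alpha.\tag{2}$$

Define $F_t(s,z)=\alpha+P(z+R-Z_t\le\nu\mid s_t=s)$. This function is nonincreasing in $z$, with values in $[\alpha,1+\alpha]$. We call $z$ *steep* for $(t,s,k)$ if

$$F_t(s,z-5B\sigma_k)>(1+1/K)\,F_t(s,z+5B\sigma_k).$$

> **Algorithm 1: Labeling**
>
> **Given:** a trajectory $\xi_1,\dots,\xi_T$.
>
> Set $k_0=x_0=v_0=0$, $c_0=(0,0,0)$, and $N_0=(s_0,c_0)$. For $t=1,\dots,T$:
>
> 1. Set $\hat x_t=x_{t-1}+\rho_t$.
> 2. Let $k_t$ be the least $k$ with $k_{t-1}\le k<K$ such that $v_{t-1}\le\sigma_k^2$ and $\hat x_t$ is steep for $(t,s_t,k)$. If there is none, let $k_t=K$.
> 3. Set $c_t=\big(k_t,\ \lfloor\hat x_t/(\epsilon\sigma_{k_t})\rfloor,\ \lfloor v_{t-1}/(\epsilon\sigma_{k_t})^2\rfloor\big)$ and $N_t=(s_t,c_t)$.
> 4. Set $x_t=\mathbb E[Z_t\mid N_t]$ and $v_t=\operatorname{Var}(Z_t\mid N_t)$.
>
> **Return:** $N_T$.

We call $c_t$ the *label*, $N_t$ the *node*, and $k_t$ the *scale*. The quantities in step 4 are fixed functions of $t$ and the node, defined recursively under $P$. Thus $N_t$ is determined by $(N_{t-1},\xi_t)$. Given $N_t$, the future steps are independent of the past ones. In particular, $\hat x_t=\mathbb E[Z_t\mid N_{t-1},\xi_t]$. We ignore nodes of probability zero.

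**Proposition 2.** *We have $v_{t-1}\le\sigma_{k_t}^2$ for all $t\ge1$. For each time and state there are at most $C\ell^{19/2}$ labels.*

*Proof.* Given $s_t$, the variables $Z_t$ and $R-Z_t$ are independent, and their sum lies in $[-b,b]$. So $Z_t$, and hence $\hat x_t$, lies almost surely in an interval of length $2b$ that depends only on $(t,s_t)$. It follows that every $v_t$ is at most $b^2\le\sigma_K^2$. Together with step 2, this proves the first claim. The third coordinate of the label therefore takes at most $\epsilon^{-2}+1$ values.

At scale $K$, the second coordinate takes $O(1/\epsilon)$ values. At a scale $k<K$, a set of steep points with mutual distances at least $10B\sigma_k$ has at most $\log(1+1/\alpha)/\log(1+1/K)=O(KL)$ elements. Taking a maximal such set shows that the steep points meet $O(KLB/\epsilon)$ cells of length $\epsilon\sigma_k$. Summing over scales gives $O(K^2LB\epsilon^{-3})=O(\ell^{19/2})$ labels. ∎

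We call a node *wide* if $v_t\ge\sigma_{k_t}^2/4$, and *narrow* otherwise. The next proposition describes the accumulated reward within a node.

**Proposition 3.** *Condition on a node at time $t$. Write $\sigma=\sigma_{k_t}$, $D=(Z_t-x_t)/\sigma$, and $v=v_t/\sigma^2$. Then $v\le2$, and:*

*(a) $\mathbb E[e^{uD}]\le Ce^{u^2v/2}$ for $|u|\le B$. In particular, $P(|D|>B)\le Ce^{-B^2/4}$.*

*(b) If the node is wide, then $P(D\le-a\sqrt v)\ge c\,e^{-a^2/2}/(1+a)$ for $0\le a\le B$.*

A narrow node need not be Gaussian. However, a trajectory can end in a narrow node of positive scale only if it passed a point where errors of that scale hardly affected the tail probability. This gives the following bound.

**Proposition 4.** *$P\big(N_T\text{ is narrow and }R\le\nu-\eta+2B\sigma_{k_T}\big)\le C\alpha$.*

Propositions 3 and 4 are proved in Appendices A and B.

### 3.2 From Labels to a Sampler

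We now apply a separate exponential tilt within each terminal node.

**Theorem 5.** *Let Assumption 1 hold, and let $\eta\in(0,b]$. There is a sampler with at most $C\log^{19}(2b/(\alpha\eta))$ memory states such that, almost surely,*

$$\frac{dP}{dQ}\le2,\qquad\text{and}\qquad\frac{dP}{dQ}\le C\alpha\sqrt L\quad\text{on }\{R\le\nu-\eta\}.$$

*Proof.* Let $y=\nu-\eta$. For a terminal node $n$, use the notation of Proposition 3 and put $\zeta=(x_T-y)/\sigma$. We choose $u\in[0,B]$ and set $\omega_n=u/\sigma$. By Proposition 3(a),

$$\chi_n:=\mathbb E[e^{\omega_n(y-R)}\mid N_T=n]\le Ce^{-u\zeta+u^2v/2}.$$

Suppose $n$ is wide. Take $a=\min\{\max(\zeta,0)/\sqrt v,\ \sqrt{2L}\}$ and $u=a/\sqrt v$, which is at most $B$ by (2). Then $\chi_n\le Ce^{-a^2/2}$. If $a=\sqrt{2L}$, this bound is $C\alpha$. Otherwise $D\le-a\sqrt v$ implies $R\le y$, and Proposition 3(b) gives
$$\chi_n\le C\sqrt L\,P(R\le y\mid N_T=n).$$

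Suppose $n$ is narrow. If $\zeta\ge B$, take $u=B/2$, so that $\chi_n\le Ce^{-B^2/4}\le C\alpha$. Otherwise take $u=0$. Chebyshev's inequality then gives
$$\chi_n=1\le2P(R\le y+2B\sigma\mid N_T=n).$$

Let $W=\exp(\omega_{N_T}(y-R))$. Averaging these bounds over $n$ and using Proposition 4, we obtain

$$\mathbb E[W]\le C\alpha\sqrt L.\tag{3}$$

Since $W\ge1$ on $\{R\le y\}$, the law $Q$ with $dQ/dP=\frac12+W/(2\mathbb E[W])$ satisfies both bounds of the theorem.

It remains to implement $Q$. With probability $1/2$, run the original MDP. Otherwise draw a terminal node $n$ with probability $\mathbb E[W\mathbf 1_{N_T=n}]/\mathbb E[W]$. Put
$$h_t(N_t)=\mathbb E\big[e^{-\omega_n(R-Z_t)}\mathbf 1_{N_T=n}\mid N_t\big],$$
and draw step $t$ from

$$f_t(d\xi_t\mid s_{t-1})\;e^{-\omega_n\rho_t}\,\frac{h_t(N_t)}{h_{t-1}(N_{t-1})}.\tag{4}$$

These are probability kernels, and their product telescopes to the required density. The memory holds $n$ and the current label, with labels numbered separately at each time and state. One more memory state is used for the original MDP. Since $s_T$ is fixed, Proposition 2 gives at most $C\ell^{19}$ memory states. ∎

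Let us compare (4) with the sampler of TGM. Both reweight a step by a function of the next state. In (4), the state includes the label, the function is an exponential moment of the future return, and the tilt is drawn at random before the episode.

**Theorem 6.** *Let Assumption 1 hold. There is a sampler with at most $C\log^{19}(4b/(\alpha\Delta))$ memory states and*
$$\operatorname{cost}(Q)\le C\sqrt{\log(1/\alpha)}.$$

*Proof.* Apply Theorem 5 with $\eta=\Delta\sqrt\alpha/2\le b$, and split $A$ at $\nu-\eta$:

$$\mathcal V(Q)\le C\alpha\sqrt L\,\mathcal V(P)+\frac{2\eta^2}{\alpha^2}\,\mathbb E[\|S\|^2\mathbf 1_A]=\Big(C\sqrt L+\frac12\Big)\alpha\,\mathcal V(P).\qquad∎$$

## 4 Lower Bounds

In this section we show that the memory in Theorem 6 is necessary and that its cost is optimal. We first reduce the task to processes without a policy.

A *test process* is a finite-horizon Markov reward process with finitely many trajectories, law $P_0$, and a return $Z$ that is never zero. It comes with a weight $U\in(0,1]$ that is a function of its last state. Let $\beta=P_0(Z<0)>0$. For a sampler $Q_0$ of this process, define

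$$\mathcal V_0(Q_0)=\mathbb E_{P_0}\Big[U^2Z^2\mathbf 1_{Z<0}\,\frac{dP_0}{dQ_0}\Big].$$

**Proposition 7.** *Fix a test process, a level $\alpha$, and $\varepsilon\in(0,1)$. There is an MDP with two more steps and a logistic policy, satisfying Assumption 1, with the following property. Every sampler $Q$ for the MDP yields a sampler $Q_0$ for the test process with the same number of memory states and*

$$\operatorname{cost}(Q)\ge(1-\varepsilon)\min\Big\{\frac{1-\alpha}\alpha,\frac1\beta\Big\}\frac{\mathcal V_0(Q_0)}{\mathcal V_0(P_0)}.$$

*The density of $R$ is positive and constant near $\nu$. Moreover, $b\le2\max|Z|+2$ and $\Delta\ge\frac12\min|Z|$.*

The proof is in Appendix C. Note that the minimum equals $1/\beta$ when $\beta\ge2\alpha$.

### 4.1 Markov Samplers

**Theorem 8.** *For every $\alpha$ and $\varepsilon>0$, there are an MDP and a policy for which every Markov sampler satisfies*
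$$\mathcal V(Q)\ge(1-\alpha-\varepsilon)\,\mathcal V(P).$$
*In particular, its variance is at least $1-2\alpha-\varepsilon$ times that of crude simulation.*

*Proof.* Let $n=\lceil\log_2(1/\alpha)\rceil$, and let $r>4n$ and $K$ be large integers. The test process has up to $K$ phases, all spent in a single live state. Phase $j$ consists of $n$ independent fair rewards in $\{0,r^j\}$. In a further step, the process stops with probability $1/(K-j+1)$ and moves to a waiting state that records $j$. The stopping phase $J$ is thus uniform on $\{1,\dots,K\}$. The last step pays $-r^J/2$, and $U=r^{-J}$.

The phases before $J$ contribute at most $nr^J/(r-1)$. Hence $Z<0$ exactly when all $n$ rewards of phase $J$ vanish, so $\beta=2^{-n}\le\alpha$. On this event, $U|Z|\in[\frac12-\frac n{r-1},\frac12]$. Let $\pi=P_0(\cdot\mid Z<0)$. By Jensen's inequality,

$$\frac{\mathcal V_0(Q_0)}{\mathcal V_0(P_0)}\ge\Big(1-\frac{2n}{r-1}\Big)^2\exp\Big(\mathbb E_\pi\log\frac{dP_0}{dQ_0}\Big).$$

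Let $\pi_t$, $f_t$, and $g_t$ be the laws of step $t$ from the live state under $\pi$, $P_0$, and $Q_0$. Since $Q_0$ is Markov,

$$\mathbb E_\pi\log\frac{dP_0}{dQ_0}=\sum_t\pi(\text{live before step }t)\,\big[\mathrm{KL}(\pi_t\|g_t)-\mathrm{KL}(\pi_t\|f_t)\big].$$

Under $\pi$ the phase $J$ is still uniform, so $\pi_t=f_t$ at the stopping steps. Consider a reward step in phase $j$, and put $k=K-j+1$. The process is live with probability $k/K$. Given that it is live, the reward is nonzero with probability $(1-1/k)/2$. Bounding KL by $\chi^2$ gives $\mathrm{KL}(\pi_t\|f_t)\le1/k^2$. Therefore

$$\mathbb E_\pi\log\frac{dP_0}{dQ_0}\ge-\frac nK\sum_{k=1}^K\frac1k\ge-\frac{n(1+\log K)}K.$$

For $\varepsilon<1/2$, take $r$ of order $n/\varepsilon$ and $K$ of order $(n/\varepsilon)\log(n/\varepsilon)$, and apply Proposition 7 with $\varepsilon/2$. The variance claim follows from $\|\nabla\Phi\|^2\le\alpha\mathcal V(P)$. ∎

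The Markov sampler fails because it cannot know whether the current phase is the last. In this example one bit, chosen at the start of each phase, would suffice to sample $\pi$ exactly. The next example defeats any fixed number of bits.

### 4.2 Samplers with Few Memory States

**Theorem 9.** *Let $(18m)^2\le\log_2(1/\alpha)$. There are an MDP and a policy, with horizon and relative return range $O(L)$, for which every sampler with $m$ memory states satisfies*

$$\operatorname{cost}(Q)\ge(72m)^{-2}\,\alpha^{-1/(18m)^2}.$$

*Proof.* Let $K=18m$ and $n=\lfloor\log_2(1/\alpha)/K^2\rfloor$. Take independent variables $J,X_1,\dots,X_n\in\{1,\dots,K\}$ with
$$P_0(J=j)=2^{nj^2}/z',\qquad P_0(X_t=x)=2^{-x^2}/z.$$
The normalizing constants satisfy $z\le1$ and $z'\le2^{nK^2+1}$. The test process has one state, $U=1$, and successive rewards $nJ-\frac12,-X_1,\dots,-X_n$.

Let $E_j=\{J=X_1=\dots=X_n=j\}$. On each of these events $Z=-1/2$, and each has probability $p_0=1/(z'z^n)$. Thus $\beta\ge Kp_0\ge2\alpha$.

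Let $G=\sum_tX_t-nJ$. On $\{Z<0\}=\{G\ge0\}$ we have $\max\{1,Z^2\}\le4^{JG}$. So both $\beta$ and $\mathcal V_0(P_0)$ are at most

$$\mathbb E_{P_0}[4^{JG}]=p_0\sum_{j=1}^K\Big(\sum_{x=1}^K2^{-(x-j)^2}\Big)^n\le K3^np_0.$$

Let $g_t(j\mid i)$ be the probability that the sampler outputs $X_t=j$ from memory state $i$. Put $\bar g_t(j)=\sum_ig_t(j\mid i)$. Then $Q_0(E_j)\le\prod_t\bar g_t(j)$ and $\sum_j\bar g_t(j)=m$. By the inequality of arithmetic and geometric means, $\prod_jQ_0(E_j)\le(m/K)^{nK}$. Some $j$ therefore has $Q_0(E_j)\le18^{-n}$, and so $\mathcal V_0(Q_0)\ge18^np_0^2/4$.

Proposition 7 with $\varepsilon=1/2$ gives $\operatorname{cost}(Q)\ge2^n/(8K^2)\ge\alpha^{-1/K^2}/(16K^2)$. ∎

A cost polynomial in $L$ thus requires $\Omega(\sqrt{L/\log L})$ memory states, that is, at least $(\frac12-o(1))\log_2L$ bits. On the same MDPs, Theorem 6 uses $O(\log L)$ bits.

### 4.3 The Square-Root Factor

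Our last result shows that additional memory does not improve the order of the cost until the number of states is polynomial in the horizon.

**Theorem 10.** *There are absolute constants $\alpha_0,c>0$ such that the following holds for $\alpha\le\alpha_0$ and every integer $T\ge L^4$. There are an MDP and a policy, with horizon $T+2$ and relative return range $O(T)$, for which every sampler with at most $T^c$ memory states satisfies*
$$\operatorname{cost}(Q)\ge c\sqrt{\log(1/\alpha)}.$$

The test process is a simple random walk. A cheaper sampler would have to concentrate its endpoint in a window much narrower than $\sqrt T$. We find a time scale on which the memory carries almost no information about the steps, which makes such concentration impossible. The proof is in Appendix D. Together with Proposition 1, the theorem shows that $\Theta(\log T)$ bits are necessary and sufficient for bounded cost when $T\ge L^4$ and $\alpha\to0$.

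## 5 Conclusion and Future Work

Modifying the transition probabilities of an MDP gives no worst-case variance reduction for the CVaR gradient. A doubly logarithmic number of bits recovers the full factor $1/\alpha$ up to $O(\sqrt{\log(1/\alpha)})$, and removing this last factor takes $\Theta(\log T)$ bits.

Our upper bound is an existence result. The sampler is built from the model and the exact quantile, and we count only the memory it carries along a trajectory. Learning the labels and the functions in (4) from simulation remains open. We have not optimized the exponent 19, and we do not know whether the dependence on $b/\Delta$ can be removed. Our lower bounds concern the importance-weighted form of (1), and leave room for other methods such as splitting.

## A Proof of Proposition 3

We use the following special case of Theorems 2.1 and 2.2 of Fan, Grama, and Liu (2013). Let $\Psi$ be the upper tail of the standard normal distribution.

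**Theorem 11 (Fan, Grama, and Liu).** *There are absolute constants $c_1,C_1>0$ with the following property. Let $X$ be a finite sum of martingale differences, each bounded in absolute value by $\epsilon'\le1/2$. Suppose that the sum of their conditional variances is almost surely within $\delta^2$ of $1$, where $0\le\delta\le c_1$. Then, for $0\le a\le c_1/\epsilon'$,*

$$\Big|\log\frac{P(X<-a)}{\Psi(a)}\Big|\le C_1\Big(a^3\epsilon'+a^2\delta^2+(1+a)\big(\epsilon'|\log\epsilon'|+\delta\big)\Big).$$

Fix a node $n$ at time $t$ with scale $k$, and rescale rewards so that $\sigma_k=1$. Scales never decrease, so every node on a trajectory to $n$ has scale at most $k$.

**A reversed martingale.** Put $d_i=\hat x_i-x_i$ and $q_i=\mathbb E[d_i^2\mid N_i]$. Then
$$D=Z_t-x_t=\sum_{i=1}^td_i.$$
Let $\mathcal G_i$ be generated by $N_i,\xi_{i+1},\dots,\xi_t$. We have $\mathcal G_t\subset\dots\subset\mathcal G_0$, and $d_i$ is $\mathcal G_{i-1}$-measurable. Since $x_i=\mathbb E[\hat x_i\mid N_i]$, and the past and future are independent given $N_i$,

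$$\mathbb E[d_i\mid\mathcal G_i]=0,\qquad\mathbb E[d_i^2\mid\mathcal G_i]=q_i.$$

The event $\{N_t=n\}$ belongs to $\mathcal G_t$. So, conditionally on it, $d_t,\dots,d_1$ are martingale differences with predictable variation $\langle D\rangle=\sum_iq_i$. The label confines $\hat x_i$ to an interval of length at most $\epsilon$, so $|d_i|\le\epsilon$. By the law of total variance,

$$v_i=\mathbb E[v_{i-1}\mid N_i]+q_i.\tag{5}$$

With Proposition 2, this gives $v\le1+\epsilon^2\le2$.

**The predictable variation is concentrated.** We claim that

$$\mathbb E\big[e^{\lambda(\langle D\rangle-v)}\mid N_t=n\big]\le e^3\qquad\text{for }|\lambda|\le1/\epsilon.\tag{6}$$

Let $\gamma=1/(1-\lambda\epsilon^2)$. Let $\varphi$ be the piecewise linear function with $\varphi(j\epsilon^2)=\gamma^j$ for $j=0,1,\dots$. On each piece, $\varphi'/\varphi$ is smallest at the right endpoint, where it equals $(1-1/\gamma)/\epsilon^2=\lambda$. Hence $\varphi(x+q)\ge e^{\lambda q}\varphi(x)$ for $x,q\ge0$.

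We show by induction that $\mathbb E[e^{\lambda(q_1+\dots+q_i)}\mid N_i]\le\varphi(v_i)$ at every node of scale at most $k$. This holds for $i=0$. The variance grids of different scales are nested, so the label $c_i$ confines $v_{i-1}$ to a single piece of $\varphi$. Conditioning first on $(N_{i-1},\xi_i)$, and then using linearity on that piece and (5), we obtain

$$\mathbb E[e^{\lambda(q_1+\dots+q_i)}\mid N_i]\le e^{\lambda q_i}\,\mathbb E[\varphi(v_{i-1})\mid N_i]=e^{\lambda q_i}\varphi\big(\mathbb E[v_{i-1}\mid N_i]\big)\le\varphi(v_i).$$

Finally, $\log\gamma\le\lambda\epsilon^2+\lambda^2\epsilon^4$ and $|\log\gamma|\le2\epsilon$. Therefore
$$\log\varphi(v)\le v\epsilon^{-2}\log\gamma+|\log\gamma|\le\lambda v+3,$$
which proves (6). In the rest of the proof we condition on $N_t=n$.

**Part (a).** Let $\psi(u)=u^2(1+\epsilon|u|)/2$. For $|x|\le1$ we have $e^x\le1+x+x^2(1+|x|)/2$. Applying this to each increment gives
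$$\mathbb E\,e^{uD-\psi(u)\langle D\rangle}\le1\qquad\text{for }|u|\le1/\epsilon.$$

Now let $|u|\le B$ and $p=1+B^{-2}$. The conjugate exponent of $p$ is $B^2+1=pB^2$. We have $\psi(pu)\le u^2/2+C$ and $B^2\psi(pu)\le4B^4=1/\epsilon$. By Hölder's inequality and (6),

$$\mathbb E\,e^{uD}\le\Big(\mathbb E\,e^{puD-\psi(pu)\langle D\rangle}\Big)^{1/p}\Big(\mathbb E\,e^{B^2\psi(pu)\langle D\rangle}\Big)^{1/(B^2+1)}\le e^{\psi(pu)v+3}\le Ce^{u^2v/2}.$$

Taking $u=\pm B/2$ gives the tail bound.

**Part (b).** By (6), the event $|\langle D\rangle-v|>B^{-2}$ has probability at most $2e^{3-4B^2}$. Stop the martingale just before its predictable variation would exceed $v+B^{-2}$. Then append independent fair steps $\pm\epsilon$ for as long as the variation is below $v-B^{-2}$. The resulting sum $D'$ equals $D$ outside that event, and its variation is always within $B^{-2}$ of $v$.

Since $v\ge1/4$, Theorem 11 applies to $D'/\sqrt v$ with $\epsilon'=2\epsilon$ and $\delta=2/B$. Its right-hand side is bounded by an absolute constant for $0\le a\le B$. Hence
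$$P(D\le-a\sqrt v)\ge c\,\Psi(a)-2e^{3-4B^2}.$$
We have $\Psi(a)\ge ce^{-a^2/2}/(1+a)$. When $C_0$ is large, the subtracted term is at most half of the first, which completes the proof. ∎

## B Proof of Proposition 4

The event $R\le\nu$ has probability $\alpha$. It covers the case $k_T=0$, since $2B\sigma_0=\eta$. It therefore suffices to show, for each $1\le k\le K$ and with $\sigma=\sigma_{k-1}$, that

$$P(N_T\text{ is narrow},\ k_T=k,\ \nu<R\le\nu+4B\sigma)\le C\alpha/K.\tag{7}$$

Let $E_t$ be the event that $k_{t-1}<k=k_t$ and $\hat x_t$ is not steep for $(t,s_t,k-1)$. These events are disjoint, and $E_t$ is determined by $(N_{t-1},\xi_t)$.

We first show that a trajectory ending in a narrow node of scale $k$ lies in some $E_t$. At the time $t$ when its scale became $k$, Algorithm 1 rejected $k-1$. So either $E_t$ occurred or $v_{t-1}>\sigma_k^2/4$. Now $\sigma_k^2/4$ is a point of the variance grid at scale $k$, because $1/(4\epsilon^2)$ is an integer. Thus, if $v_{i-1}\ge\sigma_k^2/4$ and $k_i=k$, the same inequality holds for every trajectory entering the node $N_i$. By (5), $v_i\ge\sigma_k^2/4$. In the second case the terminal node would therefore be wide.

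Next, $Z_t-\hat x_t=Z_{t-1}-x_{t-1}$, and the law of this variable given $(N_{t-1},\xi_t)$ is its law given $N_{t-1}$. On $E_t$ that node has scale at most $k-1$. By Proposition 3(a) and (2),

$$\sum_tP\big(E_t,\ |Z_t-\hat x_t|>B\sigma\big)\le Ce^{-B^2/4}\le C\alpha/K.$$

On the rest of $E_t$, write $F=F_t(s_t,\cdot)$. Since $F$ is nonincreasing and $\hat x_t$ is not steep,

$$\begin{aligned}P(\nu<R\le\nu+4B\sigma\mid\xi_1,\dots,\xi_t)&=F(Z_t-4B\sigma)-F(Z_t)\\&\le F(\hat x_t-5B\sigma)-F(\hat x_t+5B\sigma)\\&\le F(\hat x_t+5B\sigma)/K\ \le\ F(Z_t)/K.\end{aligned}$$

Finally,
$$\sum_t\mathbb E[\mathbf 1_{E_t}F_t(s_t,Z_t)]=\sum_t\big(\alpha P(E_t)+P(E_t\cap A)\big)\le2\alpha.$$
This proves (7). ∎

## C Proof of Proposition 7

Let $\lambda=\min\{1-\alpha,\alpha/\beta\}$, $p\in(0,1)$, and $0<\gamma<\frac14\min\{1,\min|Z|\}$. The first step pays a reward uniform on $[-\gamma,\gamma]$. Independently, it enters the test process with probability $\lambda$, and otherwise ends the episode.

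After the test process, the agent makes its only decision. *Accepting* pays $0$, and *rejecting* pays $1-\min Z$. The log-odds of accepting are $\log(p/(1-p))+\theta U$, and we evaluate the gradient at $\theta=0$. The score is $(1-p)U$ after acceptance, and zero if the test process was not entered.

Accepted trajectories with $Z<0$ have $R<-\gamma$ and total probability $\lambda p\beta\in(0,\alpha)$. Trajectories that do not enter have a return uniform on $[-\gamma,\gamma]$ and total probability $1-\lambda\ge\alpha$. All other trajectories have $R>\gamma$. Hence $|\nu|<\gamma$, and the density of $R$ is a positive constant near $\nu$.

It follows that $Y$ vanishes except on accepted trajectories with $Z<0$. There,
$$Y=\alpha^{-1}(1-p)U(R-\nu),\qquad|R-\nu-Z|\le2\gamma.$$
The bounds on $b$ and $\Delta$ follow.

Let $Q$ be a sampler that enters with positive probability, since otherwise its cost is infinite. Let $Q_0$ be its law on the test process, given entry. This is a sampler with the same memory. For a test trajectory $x$, let $E_x$ be the event of entering, following $x$, and accepting. By the Cauchy–Schwarz inequality,

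$$\mathbb E\Big[\mathbf 1_{E_x}\frac{dP}{dQ}\Big]\ge\frac{P(E_x)^2}{Q(E_x)}\ge(\lambda p)^2\,\frac{P_0(x)^2}{Q_0(x)}.$$

Put $\gamma'=2\gamma/\min|Z|$. Summing over $x$ gives

$$\frac{\mathcal V(Q)}{\mathcal V(P)}\ge\lambda p\Big(\frac{1-\gamma'}{1+\gamma'}\Big)^2\,\frac{\mathcal V_0(Q_0)}{\mathcal V_0(P_0)}.$$

Taking $p$ close to $1$ and $\gamma$ small completes the proof. ∎

## D Proof of Theorem 10

We use the Kolmogorov–Rogozin inequality (Petrov 1995, Chapter 2) in the following form. Let $V_1,\dots,V_n$ be independent, and let $p_i$ be the largest probability that $V_i$ gives to a closed interval of length $h$. Then every interval of length $w\ge h$ has probability at most

$$\frac{Cw}{h\sqrt{\sum_i(1-p_i)}}\tag{8}$$

under the law of $\sum_iV_i$. Below, $o(1)$ refers to $\alpha\to0$, uniformly over $T\ge L^4$.

**Reduction to a window.** Let $X_1,\dots,X_T$ be independent fair signs. The test process has one state, $U=1$, and return $Z=z_0+\sum_tX_t$. The constant $z_0=\lfloor\sqrt{TL}\rfloor+\frac12$ is added to the first reward. Put

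$$a=z_0/\sqrt T,\qquad w=\sqrt T/a,\qquad E=\{-2w\le Z<-w\}.$$

Then $a^2=L+o(1)$. By Theorem 11 with $\epsilon'=T^{-1/2}$ and $\delta=0$,
$$P_0\Big(\sum_tX_t<-x\sqrt T\Big)=(1+o(1))\Psi(x)\qquad\text{uniformly for }0\le x\le2a.$$
So $\beta=(1+o(1))\Psi(a)\ge2\alpha$, and $P_0(E)=(e^{-1}-e^{-2}+o(1))\beta$. Also,

$$\mathcal V_0(P_0)=T\int_0^\infty2u\,P_0(Z<-u\sqrt T)\,du\le C\beta w^2.$$

Here we used $\Psi(a+u)\le e^{-au}\Psi(a)$ for $u\le a$, and Hoeffding's inequality for $u>a$.

Let $\pi=P_0(\cdot\mid E)$ and $\Gamma=\mathbb E_\pi[d\pi/dQ_0]$. Then $\mathcal V_0(Q_0)\ge w^2P_0(E)^2\Gamma$, so Proposition 7 gives $\operatorname{cost}(Q)\ge c\Gamma$. It remains to prove $\Gamma\ge ca$, and we may assume $\Gamma\le a$.

By Markov's inequality, the event $\{d\pi/dQ_0\le2\Gamma\}$ has $\pi$-probability at least $1/2$. Define a law $\mu$ on signs and memory states as follows. Draw the signs from $\pi$ conditioned on this event, and then draw $M_0,\dots,M_T$ from the sampler's conditional law given the signs. Then

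$$\mu(E)=1,\qquad\mu\le4\Gamma\,Q_0\tag{9}$$

on the joint space. Moreover, the sign marginal satisfies $\mu_X\le2P_0/P_0(E)$. So both $\mathrm{KL}(\mu\|Q_0)$ and $\mathrm{KL}(\mu_X\|P_0)$ are at most some $\kappa=O(L)$.

**A time scale that the memory misses.** All entropies are under $\mu$. For a set of times $I$, define the deficit
$$\operatorname{def}(X_I\mid\cdot)=|I|\log2-H(X_I\mid\cdot).$$
It is the expected KL divergence of the conditional law of $X_I$ from the uniform law. It is nonnegative and superadditive over disjoint sets. The unconditional deficit of all the signs is at most $\kappa$.

Let $J=\lfloor\log_{100}\sqrt T\rfloor$, $d_j=100^j$, and $d^*=d_{J+1}\le100\sqrt T$. For $1\le j\le J$, a *$j$-block* is an interval of times $(t,u]\subset(0,T]$ with $u-t=d_{j+1}$. Its *middle* is $I=(t+d_j,u-d_j]$. We have

$$e(t,j):=\operatorname{def}(X_I\mid M_t,M_u)=\operatorname{def}(X_I\mid M_t)+\mathrm I(X_I;M_u\mid M_t).\tag{10}$$

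We sum each term on the right over all blocks.

For fixed $t$, the middles for different $j$ are disjoint subsets of $(t,t+d^*]\cap(0,T]$. So the first terms sum over $j$ to at most $\log m$ plus the unconditional deficit of this interval. These intervals are disjoint when $t$ ranges over a residue class modulo $d^*$. The first terms therefore total at most $T\log m+d^*\kappa$.

For the second terms, let $\mathcal F_i$ be the history of signs and memory through time $i$. Let $\kappa_i$ be the expected KL divergence of $\mu(X_i,M_i\mid\mathcal F_{i-1})$ from $g_i(\cdot\mid M_{i-1})$. By the chain rule, $\sum_i\kappa_i\le\kappa$. Under $Q_0$, the future after time $u-d$ depends on the past only through $M_{u-d}$. The chain rule and data processing therefore give

$$\mathrm I(M_u;\mathcal F_{u-d}\mid M_{u-d})\le\sum_{u-d<i\le u}\kappa_i.$$

Fix $u$, and write $H_j=H(M_u\mid M_{u-d_j})$. For the $j$-block ending at $u$, both $M_t$ and $X_I$ are determined by $\mathcal F_{u-d_j}$. Hence

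$$\mathrm I(X_I;M_u\mid M_t)\le H_{j+1}-H(M_u\mid\mathcal F_{u-d_j})\le H_{j+1}-H_j+\sum_{u-d_j<i\le u}\kappa_i.$$

The entropy differences telescope over $j$ to at most $\log m$. Since $\sum_{j\le J}d_j\le d^*$, the second terms also total at most $T\log m+d^*\kappa$.

Choose the $j$ with the smallest total in (10), and write $d=d_j\le\sqrt T$. Then choose the residue of $t$ modulo $100d$ with the smallest total. This gives $n\ge T/(200d)$ consecutive disjoint blocks on which the average of $e(t,j)$ is at most

$$\frac{4(\log m+d^*\kappa/T)}J\le10^{-3}.\tag{11}$$

The last inequality holds when $m\le T^c$ and $c,\alpha_0$ are small enough.

**The sampler cannot concentrate the sum.** Let $\mathbf M$ be the memory states at the endpoints of these blocks, and let $V_i$ be the sum of the signs in block $i$. Under $Q_0$, given $\mathbf M$, the blocks and the two leftover end segments are independent. The conditional law of a block depends only on the memory at its two endpoints.

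For each pair of endpoint states, choose a closed interval of length $2\sqrt d$ that contains $V_i$ with the largest conditional $Q_0$-probability, and call that probability $p_i$. Call the block a *hit* if $V_i$ lies in the chosen interval.

A hit requires one of two events. Either the $2d$ signs outside the middle sum to more than $3\sqrt d$ in absolute value, or the sum over the middle lies in an interval of length $8\sqrt d$ determined by the endpoint states. For uniform signs, the first event has probability at most $2/9$ by Chebyshev's inequality. For any fixed interval, the second has probability at most

$$(4\sqrt d+1)\binom{98d}{49d}2^{-98d}\le\frac{4.1}{7\sqrt\pi}<\frac13.$$

We transfer these two bounds to $\mu$ by Pinsker's and Jensen's inequalities. For the first we use the total deficit $\kappa$, and for the second we use (11). The expected fraction of hits under $\mu$ is then at most

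$$\frac29+\sqrt{\frac\kappa{2n}}+\frac13+\sqrt{\frac{10^{-3}}2}\le0.6,$$

since $n\ge L^2/200$. Let $E'$ be the event that there are at most $0.7n$ hits. Markov's inequality gives $\mu(E')\ge1/7$.

We now bound $Q_0(E\cap E'\mid\mathbf M)$. If $\sum_ip_i\ge0.8n$, then Chebyshev's inequality gives
$$Q_0(E'\mid\mathbf M)\le25/n\le C/a.$$
Otherwise $\sum_i(1-p_i)\ge0.2n$. Since $w\ge2\sqrt d$, we may condition on the end segments and apply (8) to get
$$Q_0(E\mid\mathbf M)\le\frac{Cw}{\sqrt{dn}}\le\frac Ca.$$

In both cases the bound is $C/a$. By (9),

$$\frac17\le\mu(E\cap E')\le4\Gamma\,Q_0(E\cap E')\le\frac{C\Gamma}a.$$

Thus $\Gamma\ge ca$, and $\operatorname{cost}(Q)\ge c\sqrt L$. ∎
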